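# A sharp limit to needle variations in the problem of control by initial conditions of a semi-linear hyperbolic system

Claude

*Autonomous unpublished manuscript*

The variational maximum principle tests a starting control of a hyperbolic system along finitely many characteristics at a time. For every $n\ge3$ we construct a linear-quadratic problem with $n$ distinct smooth speeds in which such tests miss a first-order decrease of the cost. The reference control is strictly better than every sufficiently short packet of any fixed number of needle variations, but it is not locally optimal. For semi-linear problems with distinct speeds and no lateral cost, the needle test does exclude first-order decrease once the positive part of the terminal interaction is multiplied by $n-1$. The example shows that no smaller factor works.

**Keywords:** hyperbolic systems; variational maximum principle; packets of needle variations; counterexample

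**AMS Subject Classifications:** 49K20; 93C20; 37A20

## 1. Introduction

A needle variation of the initial data of a first-order hyperbolic system travels along characteristics with an amplitude that is not small. For this reason the pointwise maximum principle fails for starting and boundary controls [13].

In [2] (see also [1,3]) Arguchintsev replaced it by a variational maximum principle, related in form to that of Srochko [11]. At almost every point, an optimal control solves an auxiliary problem for ordinary differential equations on the characteristics issuing from that point. This condition comes from a single needle. It can be strengthened by using several needles, since characteristics from different points may meet at the final time. Problems with delays in the control have a similar coupling of distant values; see [5,12] for constant delays. For ordinary differential equations without delays or end constraints, single needles already detect every first-order decrease of the cost. One may therefore expect packets of needles to do so for hyperbolic systems.

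We show that this is false for $n\ge 3$ families of characteristics, and we determine by how much. The main result, Theorem 4.1, is an example in which short packets underestimate the available gain by a factor arbitrarily close to $n-1$. The speeds can be chosen arbitrarily close to constants, in any Gevrey class of order greater than one. They can also be chosen generically in a $C^1$ neighbourhood of these constants, one speed being kept zero. No necessary condition that examines the terminal cost near finitely many points at a time rejects the control in this example. Theorem 3.1 gives the matching upper bound for semi-linear problems without lateral cost. It also shows that the example needs both three families and variable speeds.

The example rests on the difference between the isoperimetry of individual orbits and that of measurable sets, which is known in ergodic theory [6,8]. We need this difference on arbitrarily small sets, for smooth maps of an interval, and with no exceptional orbit. The construction uses successive approximation in the spirit of Anosov and Katok [4], the standard fact that homology covers increase the girth of a graph, and a general position argument of a kind familiar for pseudogroups (compare [10]). It occupies the last section.

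## 2. Problem statement

In the rectangle $P=S\times T$, $S=[s_0,s_1]$, $T=[0,1]$, consider the system

$$
x_t+A(s,t)x_s=f(x,s,t),\qquad x(s,0)=p(u(s),s),\tag{1}
$$

where $x\in\mathbb R^n$, $n\ge2$. The components entering through the lateral sides have fixed bounded measurable boundary values. Admissible controls are measurable functions on $S$ with values in a subset $U$ of a Euclidean space. The functional to be minimized is

$$
J(u)=\int_S\varphi(x(s,1),s)\,ds+\iint_P\Phi(x,s,t)\,ds\,dt.\tag{2}
$$

This is the starting control problem of [2] without lateral cost terms. We assume the following:

1. $A=\operatorname{diag}(a_1,\dots,a_n)$, where $a_i\in C^1(P)$ and $a_1<\dots<a_n$. Each $a_i$ is positive, negative or identically zero.
2. The function $p$ is bounded, continuous in $u$ and measurable in $s$.
3. The functions $f,\Phi,\varphi$ are continuous and have bounded continuous derivatives in $x$.

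Solutions are understood along characteristics, as in [2]. They are bounded uniformly in the control.

Extend the speeds to $\mathbb R\times T$ by a fixed linear extension operator that is bounded in $C^1$. Let $Y_i(s,\cdot)$ solve $\dot Y=a_i(Y,t)$, $Y(1)=s$, and put

$$
\sigma_i(s)=Y_i(s,0).
$$

The map $\sigma_i$ is an increasing $C^1$ diffeomorphism, and $\sigma_i|_S\in C^1(S)$ depends continuously on $a_i$. A characteristic that leaves $P$ cannot return. Thus the $i$-th characteristic joins $(s,1)\in P$ to the initial segment within $P$ exactly when $\sigma_i(s)\in S$. In this case we call $\sigma_i(s)$ a *foot* of $s$.

Fix a control $u$ with state $x$. For another control $v$, let $d(v)$ be the measure of $\{v\ne u\}$. We call $u$ *stationary* if

$$
J(v)-J(u)\ge -o(d(v))\tag{3}
$$

uniformly as $d(v)\to0$. Every control that is locally optimal for the distance $d$ is stationary.

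We call $v$ an *$(N,\varepsilon)$-packet* if $v=u$ outside a union of $N$ intervals of total length at most $\varepsilon$. The positions of the intervals and the values of $v$ on them are arbitrary. An inequality with remainder $o(d(v))$ holds *on packets* if, for every fixed $N$, it holds uniformly over $(N,\varepsilon)$-packets as $\varepsilon\to0$. We call $u$ *needle-stationary* if (3) holds on packets.

## 3. Optimality conditions of needle type

Let $\psi$ solve the conjugate problem

$$
\psi_t+(A\psi)_s=-f_x^{\top}\psi+\Phi_x,\qquad \psi(s,1)=-\varphi_x,
$$

with $\psi_i=0$ where the $i$-th family leaves through a lateral side. The derivatives are taken at $x$.

Let $e_1,\dots,e_n$ be the coordinate vectors. Given $v$, define $h_i$ on the $i$-th characteristic issuing from $(\xi,0)$ by

$$
\dot h_i=f_i(x+h_ie_i,s,t)-f_i(x,s,t),\qquad h_i(0)=p_i(v(\xi),\xi)-p_i(u(\xi),\xi).
$$

On characteristics entering through a lateral side put $h_i=0$. Write $\Delta_iF=F(x+h_ie_i)-F(x)$ and set

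$$
C(v)=\sum_{i=1}^n\Big\{\int_S\Delta_i\varphi\,ds+\iint_P\Big(\Delta_i\Phi-\sum_{j\ne i}\psi_j\Delta_if_j\Big)ds\,dt\Big\}.
$$

Taking the starting point of the $i$-th characteristic as a variable in the $i$-th term gives

$$
C(v)=\int_S c(v(\xi),\xi)\,d\xi,\qquad c(u(\xi),\xi)=0.
$$

Here $c(v,\xi)$ is the value of the auxiliary functional of [2, Theorem 3.1] at $u(\xi)$ minus its value at $v$. The variational maximum principle therefore says that $c(\cdot,\xi)\ge0$ for almost all $\xi$.

The gain from characteristics that meet at $t=1$ is described by

$$
g_v(s)=\sum_i\Delta_i\varphi-\big[\varphi(x+h,s)-\varphi(x,s)\big],
$$

$$
G(v)=\int_S g_v\,ds,\qquad G_+(v)=\int_S\max(g_v,0)\,ds.
$$

The function $g_v$ is bounded uniformly in $v$. Its value at $s$ depends only on the values of $v$ at the feet of $s$, and it is zero if $v=u$ there.

**THEOREM 3.1.** *Let assumptions 1–3 hold.*

*(i) Suppose that $u$ satisfies the variational maximum principle and that*

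$$
\theta\,G_+(v)\le C(v)+o(d(v))\quad\text{on packets}\tag{4}
$$

*with $\theta=n-1$. Then $u$ is stationary.*

*(ii) If $n=2$, or if the speeds are constant, then every needle-stationary control is stationary.*

The proof uses two lemmas. The first also shows that, when $g_v\ge0$ for all $v$, condition (4) with $\theta=1$ is exactly needle-stationarity.

**LEMMA 3.2.** *Uniformly in $v$, we have $J(v)-J(u)=C(v)-G(v)+o(d(v))$.*

*Proof.* Put $d=d(v)$. Let $\Pi_j$ be the union of the $j$-th characteristics issuing from $\{v\ne u\}$. Its horizontal sections have measure $O(d)$, and $h_j$ is bounded and vanishes outside it.

Let $\xi_j(s,t)$ be the position at time zero of the $j$-th characteristic through $(s,t)$. Along an $i$-th characteristic, $i\ne j$, the derivative of $\xi_j$ is $(a_i-a_j)\partial_s\xi_j$. This has constant sign and is bounded away from zero. Hence every $i$-th characteristic spends time $O(d)$ in $\Pi_j$, and $\Pi_i\cap\Pi_j$ has area $O(d^2)$.

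Write the state corresponding to $v$ as $x+h+w$. Then $w$ has zero initial and inflow data, and

$$
(\partial_t+a_i\partial_s)w_i=f_i(x+h+w)-f_i(x+h_ie_i).
$$

The right side is $O(|w|+\sum_{j\ne i}1_{\Pi_j})$. Gronwall's inequality gives $\|w\|_\infty=O(d)$. For $F=f_i$ or $F=\Phi$ it follows that

$$
F(x+h+w)-F(x)=F_xw+\sum_j\Delta_jF+R_F,\qquad \|R_F\|_{L^1(P)}=o(d).
$$

Indeed, $R_F$ is $o(d)$ outside the sets $\Pi_j$, is $O(d)$ at points lying in exactly one of them, and is bounded on their intersections. In the same way,

$$
\varphi(x+h+w)=\varphi(x+h)+\varphi_xw+R_\varphi,\qquad \|R_\varphi\|_{L^1(S)}=o(d).
$$

In particular, $(\partial_t+a_i\partial_s)w_i=(f_i)_xw+\sum_{j\ne i}\Delta_jf_i+R_{f_i}$. Multiply by $\psi_i$, integrate by parts along characteristics and sum over $i$. This gives

$$
\int_S\varphi_xw\,ds+\iint_P\Phi_xw\,ds\,dt=-\sum_{i\ne j}\iint_P\psi_i\Delta_jf_i\,ds\,dt+o(d).
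$$

Substitution into (2) proves the lemma. $\square$

**LEMMA 3.3.** *Suppose that each $\sigma_i$ is locally affine on an open subset of $S$ of full measure. For every $\delta>0$ there is $N$ with the following property. For every $\varepsilon>0$, there is a finite measurable partition of $S$ into sets $B_k$, each covered by $N$ intervals of total length at most $\varepsilon$, such that the points having feet in two different sets $B_k$ form a set of measure less than $\delta$.*

*Proof.* The affine pieces generate a countable solvable, hence amenable, group acting on $\mathbb R$. By [7], the orbit relation of a non-singular action of a countable amenable group is, off a null set, an increasing union of measurable equivalence relations with finite classes. Restrict these relations to $S$.

For almost every $s$, all feet of $s$ lie in one orbit. We can therefore choose one of the finite relations, and then $N$, so that outside a set of $s$ of measure less than $\delta$ the feet lie in a single class with at most $N$ points. Split all larger classes, and the null set, into singletons. Divide $S$ into finitely many cells of length at most $\varepsilon/N$. Put two classes in the same $B_k$ when they meet the same collection of cells. $\square$

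*Proof of Theorem 3.1.* By Lemma 3.2 it suffices to show that $G(v)\le C(v)$ for every admissible $v$.

(i) Define $\tau=\sigma_2^{-1}\circ\sigma_1$ on the compact, possibly empty, interval of those $s\in S$ for which $\sigma_1(s)$ and $\tau(s)$ lie in $S$. This map is injective and Lipschitz, and $\tau(s)>s$ because $a_1<a_2$. By compactness, $S$ splits into maximal chains $s,\tau(s),\tau^2(s),\dots$ with at most $M$ elements, for some fixed $M$.

Take a grid of mesh $\delta$ and group the chains according to the cell containing their first element. This gives a finite measurable partition of $S$ into sets $W_k$, each covered by $M$ intervals of length $O(\delta)$. Let $B_k$ be the set of feet of the points of $W_k$. Divide the points that are not feet by the same grid, and add these pieces to the family $\{B_k\}$, with $W_k$ empty.

Let $v_k=v$ on $B_k$ and $v_k=u$ elsewhere. Each $v_k$ is an $(nM,O(\delta))$-packet, and $g_{v_k}=g_v$ on $W_k$. Therefore

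$$
G_+(v)\le\sum_kG_+(v_k).
$$

A point $\xi$ is a foot of at most $n$ points. If there are $n$ of them, then $\sigma_1^{-1}(\xi)$ and $\sigma_2^{-1}(\xi)$ lie on one chain. So $\xi$ belongs to at most $n-1$ of the sets $B_k$. Since $c\ge0$,

$$
\sum_kC(v_k)\le(n-1)C(v),\qquad \sum_kd(v_k)\le(n-1)d(v).
$$

Sum (4) over the $v_k$ and let $\delta\to0$. We obtain $G_+(v)\le C(v)$.

(ii) Needle-stationarity means that $G\le C+o(d)$ on packets. If $n=2$, the sets $B_k$ just constructed form a partition of $S$, and $g_{v_k}=0$ outside $W_k$. Each of $G(v)$, $C(v)$ and $d(v)$ is then the sum of its values at the $v_k$, and we again let $\delta\to0$.

For constant speeds, define $v_k$ from the partition in Lemma 3.3. The quantities $C$ and $d$ are additive. If the feet of $s$ lie in one set $B_k$, then $\sum_kg_{v_k}(s)=g_v(s)$. At any other point at most $n$ terms of this sum are non-zero. Hence

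$$
\sum_kG(v_k)=G(v)+O(\delta).\tag{5}
$$

Sum the packet inequality, and let first $\varepsilon$ and then $\delta$ tend to zero. $\square$

## 4. An example

Let $n\ge3$ and $0<\eta<1/2$. Take an integer $L>n(n-1)/(2\eta)$, and put $S=[0,L]$ and $U=[0,1]$. With $a_1\equiv0$ and $a_i$ close to $i-1$, consider the problem

$$
x_{it}+a_i(s,t)x_{is}=0,\qquad x_i(s,0)=v(s)\quad(1\le i\le n),\qquad x_i(0,t)=0\quad(2\le i\le n),
$$

$$
J(v)=\int_S x_1(\lambda-x_2-\dots-x_n)\big|_{t=1}\,ds\to\min .
$$

The states stay in $[0,1]^n$, so a cut-off outside this cube makes assumption 3 hold. The reference control is $u=0$. Extend controls by zero outside $S$ and write $\|v\|=\int_Sv\,ds$. Then

$$
J(v)=C(v)-G(v),\qquad C(v)=\lambda\|v\|,\qquad G(v)=G_+(v)=\sum_{i=2}^n\int_Sv(s)v(\sigma_i(s))\,ds.
$$

Here $c(v,\xi)=\lambda v$. For $\lambda>0$ the variational maximum principle thus holds with a unique maximizer.

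**THEOREM 4.1.** *For every $\rho>1$ there are speeds $a_2,\dots,a_n$ of Gevrey order $\rho$, arbitrarily close in $C^\infty(P)$ to $1,\dots,n-1$, with the following properties.*

*(a) For every $N$ there is $\varepsilon>0$ such that every $(N,\varepsilon)$-packet satisfies*

$$
G(v)\le(1+\eta)\|v\|.\tag{6}
$$

*(b) Every finite or countable compact set $\Xi\subset S$ has a neighbourhood $O$ such that (6) holds for all controls vanishing outside $O$.*

*(c) For every $\varepsilon>0$ there is a finite union of intervals $B\subset S$ with*

$$
0<|B|<\varepsilon,\qquad G(1_B)>(n-1-\eta)|B|.\tag{7}
$$

*Properties (a)–(c) also hold for a residual set of speeds in a neighbourhood of $(1,\dots,n-1)$ in $C^1(P)^{n-1}$.*

**COROLLARY 4.2.** *Take such speeds, and let $1+\eta<\lambda<n-1-\eta$.*

*(i) The control $u=0$ is not stationary, although $J(v)\ge(\lambda-1-\eta)\|v\|$ for all controls in (a) and (b). Condition (4) holds with $\theta=\lambda/(1+\eta)$. Hence the factor $n-1$ in Theorem 3.1 cannot be lowered.*

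*(ii) For every finite or countable compact set $W\subset S$ there is a smooth terminal function $\tilde\varphi$, equal to $\varphi$ for $s$ near $W$, for which $u=0$ is the unique global minimizer. The state and the conjugate function are unchanged.*

Part (ii) applies to any necessary condition made up of tests that use, besides the process, the conjugate function and the other data, only the germ of $\varphi$ along such a set $W$. The non-stationary control $u=0$ passes all these tests.

For instance, take $n=3$, $\eta=1/4$, $L=13$ and $\lambda=3/2$. Short packets give $J(v)\ge\|v\|/4$, whereas $J(1_B)<-|B|/4$ for sets $B$ of arbitrarily small measure.

*Proof of Corollary 4.2.* Part (i) follows from (6) and (7). The ratio $\lambda/(1+\eta)$ approaches $n-1$ as $\eta\to0$ and $\lambda\to n-1$.

For (ii), apply (b) to $\Xi=S\cap\bigcup_{i=1}^n\sigma_i(W)$, recalling that $\sigma_1$ is the identity. Choose a smooth $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $W$, supported so close to $W$ that all feet of points of its support lie in $O$. Put

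$$
\tilde\varphi=x_1\big(\lambda-\chi(s)(x_2+\dots+x_n)\big).
$$

Then $\tilde\varphi_x(0,s)=\varphi_x(0,s)$, and every admissible $v$ satisfies

$$
\tilde J(v)\ge\lambda\|v\|-G(v1_O)\ge(\lambda-1-\eta)\|v\|.\qquad\square
$$

To prove the theorem, regard $S$ as the vertex set of a graph. For $i\ge2$ and $\xi,\sigma_i(\xi)\in S$, the pair $(\xi,i)$ is an *edge* with *source* $\xi$ and other end $\sigma_i(\xi)$. There are no loops. We call the graph *sparse* if every finite set $V\subset S$ spans at most $|V|$ edges.

**LEMMA 4.3.** *Suppose that the graph is sparse and that $1/\sigma_i'\le\gamma$ on $S$ for all $i$, where $1\le\gamma<1+\eta$. Then (a) and (b) hold.*

*Proof.* If (a) or (b) fails, there are controls $v_k$ violating (6) such that the probability measures $\mu_k=v_k\,ds/\|v_k\|$ converge weakly to a purely atomic measure $\mu$. In case (a) the limit is supported on at most $N$ points, and in case (b) it is supported on $\Xi$.

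For $i\ge2$ put $\nu_{i,k}=(v_k\circ\sigma_i)\mu_k$. Since $0\le v_k\le1$,

$$
\nu_{i,k}\le\mu_k,\qquad(\sigma_i)_*\nu_{i,k}\le\gamma\mu_k.
$$

Along a subsequence, $\nu_{i,k}\to\nu_i$ weakly. Both inequalities pass to the limit, and $\sum_i\nu_i(S)\ge1+\eta$. In particular, each $\nu_i$ is purely atomic, its atoms are sources of edges, and

$$
\nu_i\{\xi\}\le\gamma\min\big(\mu\{\xi\},\mu\{\sigma_i(\xi)\}\big).\tag{8}
$$

By sparseness, any $l$ edges have at least $l$ ends in total. By Hall's marriage theorem, we can assign to each edge of a finite family one of its ends, with no vertex used twice. By (8), the sum of $\nu_i\{\xi\}$ over the family is at most $\gamma$. Hence $\sum_i\nu_i(S)\le\gamma$, a contradiction. $\square$

It remains to make the graph sparse while keeping (7). We work with the maps $\sigma_i$, since their small perturbations are realized by speeds. Indeed, for $r_i$ small in $C^1(\mathbb R)$ the formula

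$$
\tilde a_i\big(Y_i(s,t)+(1-t)r_i(s),t\big)=a_i(Y_i(s,t),t)-r_i(s)\tag{9}
$$

defines a $C^1$ speed with characteristics $Y_i+(1-t)r_i$. It replaces $\sigma_i$ by $\sigma_i+r_i$. By the inverse function theorem, $\tilde a_i\to a_i$ in $C^1(P)$ as $r_i\to0$ in $C^1$. The graph and $G$ depend only on the speeds in $P$.

Let $X$ be the Banach space of smooth functions on $\mathbb R$ with finite norm

$$
\|r\|_X=\sup_{k\ge0}\,(k!)^{-\rho}\|r^{(k)}\|_\infty .
$$

A *bump* is a non-negative compactly supported function of some Gevrey order in $(1,\rho)$. Bumps and their products with polynomials belong to $X$. Every neighbourhood of a point supports a bump equal to one near that point.

Consider the maps

$$
\sigma_i(s)=s-(i-1)+r_i(s),\qquad (r_2,\dots,r_n)\in\mathcal O,
$$

where $\mathcal O$ is an open ball about zero in $X^{n-1}$. Take it so small that $|r_i|<1/2$ and the derivative bound of Lemma 4.3 holds. Formula (9), applied to constant speeds, then gives speeds satisfying assumption 1. They have Gevrey order $\rho$, because this class is closed under composition and inversion of diffeomorphisms [9]. They tend to the constants in $C^\infty(P)$ as the radius of $\mathcal O$ tends to zero.

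Put $\beta=n-1-\eta>1$. A *cluster* is a finite subgraph $(V,E)$ with $V\subset(0,L)$ such that

$$
|E|>\beta|V|,\qquad \sigma_i'\equiv1\ \text{ near }\xi\ \text{ for every }(\xi,i)\in E.
$$

If a cluster exists, let $B$ be the $\delta$-neighbourhood of $V$. For small $\delta$,

$$
G(1_B)\ge2\delta|E|>2\delta\beta|V|=\beta|B|.\tag{10}
$$

A sparse graph contains no cluster. We shall obtain one as a limit of graphs whose clusters become larger and larger. Recall that the *girth* of a graph is the length of its shortest cycle.

**LEMMA 4.4.** *If a point of $\mathcal O$ has a cluster of girth $\ell$, then arbitrarily near it there is a point with a cluster of girth at least $2\ell$.*

*Proof.* Let $(V,E)$ be the cluster, and choose an integer $q$ with $\frac q{q+1}|E|>\beta|V|$. Take bumps $\chi_\xi$, $\xi\in V$, with disjoint supports and with $\chi_\xi=1$ near $\xi$. For small rationally independent numbers $\alpha_e$, $e\in E$, put

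$$
\tilde\sigma_i=\sigma_i+\sum_{e=(\xi,i)\in E}\alpha_e\chi_\xi .
$$

The new vertices are the points

$$
\xi+\sum_{e\in E}k_e\alpha_e,\qquad \xi\in V,\quad k\in\{0,\dots,q\}^E,
$$

which we denote by $[\xi,k]$. For small $\alpha$ they are distinct and lie in $(0,L)$.

If $e=(\xi,i)\in E$, then $\tilde\sigma_i$ is a translation near $[\xi,k]$. If also $k_e<q$, it sends this point to $[\sigma_i(\xi),k+1_e]$, where $1_e$ is the coordinate vector of $e$. Take these as the new edges. The ratio of edges to vertices is multiplied by $q/(q+1)$, so we have a cluster.

At each new vertex there is at most one new edge over any old edge. A new cycle therefore projects to a closed walk without backtracking in $(V,E)$. The edges of this walk contain a cycle, so at least $\ell$ distinct edges occur. Each coordinate $k_e$ returns to its initial value, so every edge that occurs is traversed in both directions. The length is thus at least $2\ell$. $\square$

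**LEMMA 4.5.** *Let the maps $\sigma_i$ be $C^1$, and let $(V_0,E_0)$ be a finite, possibly empty, subgraph with no cycle of length at most $m$. Let $\omega_i$ be compactly supported $C^1$ functions whose zeros in $S$ are exactly the sources of the edges $(\xi,i)\in E_0$. For almost all sufficiently small polynomials $\pi_2,\dots,\pi_n$ of degree less than $m$, every set $V\subset S$ with $|V|\le m$ spans at most $|V|$ edges of the maps $\sigma_i+\omega_i\pi_i$.*

*Proof.* The edges of $E_0$ are unchanged by the perturbation. Suppose that $V$ violates the conclusion, and put $k=|V\setminus V_0|$. The edges of $E_0$ spanned by $V$ form a forest, so there are at most $|V\cap V_0|$ of them. Hence $V$ spans at least $k+1$ other edges. Select $k+1$ of these. Each gives an equation

$$
\sigma_i(\xi)+\omega_i(\xi)\pi_i(\xi)=\xi',\qquad \xi,\xi'\in V,\quad\omega_i(\xi)\ne0.\tag{11}
$$

There are finitely many choices of $k$, of $V\cap V_0$ and of the incidence pattern of the selected edges. Fix one. The unknowns in (11) are the $k$ points of $V\setminus V_0$ and the $D=m(n-1)$ coefficients of the polynomials. We work on the open set where the points of $V$ are distinct and the indicated values of $\omega_i$ are non-zero.

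For each $i$, the selected edges have distinct sources, at most $m$ in number. By Lagrange interpolation, the derivative of (11) with respect to the coefficients has rank $k+1$. The solutions therefore form a $C^1$ manifold of dimension $D-1$. Its projection to the coefficient space $\mathbb R^D$ has measure zero. $\square$

*Proof of Theorem 4.1.* Let $Z_m$ be the set of systems for which some $V\subset S$, consisting of at most $m$ points at mutual distances at least $1/m$, spans more than $|V|$ edges. By compactness, $Z_m$ is closed under uniform convergence of the maps $\sigma_i$ on $S$. A system outside all the $Z_m$ has a sparse graph.

Let $H_m$ be the set of systems for which (7) holds with $\varepsilon=1/m$ for some finite union of intervals $B$. For fixed $B$, the number $G(1_B)=\sum_{i\ge2}|B\cap\sigma_i^{-1}(B)|$ depends continuously on the maps. So $H_m$ is open. By Lemma 4.3 it suffices to find a system in

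$$
\bigcap_{m\ge1}(H_m\setminus Z_m).\tag{12}
$$

*Gevrey speeds.* Let $\mathcal C\subset\mathcal O$ be the set of points having a cluster, and let $\mathcal Y$ be its closure in $\mathcal O$. This is a Baire space. It contains zero, because for constant speeds the $L$ points $\frac12,\frac32,\dots,L-\frac12$ span

$$
(n-1)L-\tfrac12n(n-1)>\beta L\tag{13}
$$

edges. By (10), each $H_m$ contains $\mathcal C$, so it is dense in $\mathcal Y$.

We claim that $\mathcal C\setminus Z_m$ is dense in $\mathcal C$. Start from any point of $\mathcal C$. By repeated use of Lemma 4.4, an arbitrarily small change produces a cluster $(V_0,E_0)$ of girth greater than $m$.

For each $i$ choose bumps $\chi_{i,l}$, $l\ge1$, with supports in $[-1,L+1]$ that avoid the sources of the edges $(\xi,i)\in E_0$. Choose them so that at every other point of $S$ at least one is positive. Take $b_l>0$ so small that $\sum_lb_l\|s^j\chi_{i,l}\|_X<\infty$ for all $i$ and $0\le j<m$. Put $\omega_i=\sum_lb_l\chi_{i,l}$.

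By Lemma 4.5, there are perturbations $\omega_i\pi_i$, arbitrarily small in $X$, that lead outside $Z_m$. Since $Z_m$ is closed, this remains true when each $\omega_i$ is replaced by a sufficiently long partial sum. The perturbation of $\sigma_i$ now vanishes near the sources of the edges $(\xi,i)\in E_0$, so the cluster survives. This proves the claim.

Each set in (12) therefore meets $\mathcal Y$ in an open dense subset. Baire's theorem gives the required speeds.

*Generic $C^1$ speeds.* For constant speeds, $G(1_S)$ equals the left side of (13). Choose a neighbourhood $\mathcal A$ of the constants in $C^1(P)^{n-1}$ on which $G(1_S)>\beta L$ and on which assumption 1 and the derivative bound of Lemma 4.3 hold. Lemma 4.5 with the empty subgraph, together with (9), shows that $Z_m$ is nowhere dense in $\mathcal A$.

Any continuous function on $S$ is a uniform limit of continuous functions that are locally constant on an open set of full measure: interpolate on a fine grid by rescaled Cantor functions. Apply this to $\sigma_i'$, integrate, and use (9). It follows that the systems satisfying the hypothesis of Lemma 3.3 are dense in $\mathcal A$.

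For such a system, (5) with $v=1_S$ and small $\delta$ gives

$$
\sum_kG(1_{B_k})>\beta L=\beta\sum_k|B_k|,
$$

where all $|B_k|<1/m$. Some $B_k$ thus satisfies (7), and so does a finite union of intervals sufficiently close to it in measure. Hence $H_m$ is dense in $\mathcal A$, and (12) is residual there. $\square$

The improving controls in this example take only the values 0 and 1 and have finitely many switchings. By (a), the number of switchings must tend to infinity as the measure of the support tends to zero. By (b), the supports cannot shrink to a countable compact set. Thus these controls are lost whenever the number of needles is fixed before their lengths are sent to zero. The proof gives no rate for the number of switchings. It also depends on bump functions, and we do not know whether (a)–(c) can hold for real-analytic speeds.
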